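\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\Hm{\mathcal H}
\def\ph{\varphi}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\Wg{W_{\rm gr}}
\def\Ws{W_{\rm sub}}
\def\Wc{W_{\rm com}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}

\title{\bf Sharp Exceptional Sets in Characterizations of Convexity via Generalized Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. Phat showed that a proper, lower semicontinuous, weakly convex function on $\R^n$ is convex if its subgradient graphical derivative is positive semidefinite. We ask how much of the subgradient graph may be left untested when weak convexity is relaxed to semiconvexity with a modulus $\omega$. For $\omega(t)=t^\alpha$, $0<\alpha<1$, every nonconvex function in this class fails the test on a subset of the graph of Hausdorff dimension at least $n-1+\alpha$, and a $\mathcal C^{1,\alpha}$ function attains the bound. For an arbitrary concave modulus we obtain an exact integral criterion among regular Hausdorff gauges. For $\omega(t)=t^\alpha$, the corresponding least dimension is $n$ for second subderivatives and $0$ for combined second-order subdifferentials. Tests restricted to points of generalized twice differentiability become insufficient whenever $\omega(t)/t\to\infty$ as $t\downarrow0$.\\[1ex]
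{\bf Key words}. Convexity, semiconvex functions, graphical derivatives, second subderivatives, second-order subdifferentials, Hausdorff dimension\\[1ex]
{\bf Mathematics Subject Classification}. 49J52, 49J53, 26B25, 28A78}

\section{Introduction}
The Hessian test for convexity tolerates exceptions. A function with Lipschitz gradient is convex as soon as its Hessian is positive semidefinite almost everywhere. If the gradient is only H\"older continuous, this is false: consider the negative of a primitive of the Cantor function. Generalized second derivatives are defined at every point of the subgradient graph, so one may ask on how large a set they must detect nonconvexity.

\medskip
Convexity criteria via second-order subdifferentials were obtained for $\mathcal C^{1,1}$ and several piecewise smooth classes in \cite{ccyy}, for $\mathcal C^1$ functions in \cite{ch}, for lower-$\mathcal C^2$ functions in \cite{clmn}, and for lower-$\mathcal C^1$ functions in \cite{nz}. Phat \cite{phat} treated extended-real-valued weakly convex functions and added criteria via second subderivatives and subgradient graphical derivatives. He also showed that each test need only be performed at points of generalized twice differentiability. His proofs reduce the tests to the Hessian of a Moreau envelope, and so they implicitly permit an exceptional set of zero $n$-dimensional measure in the subgradient graph. Phat and Rockafellar \cite{pr} have since characterized convexity of locally Lipschitz functions by the variational modulus of convexity, which is required to be nonnegative at every point of the graph.

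\medskip
Two other lines of work are related to our question. The theory of removable sets for convex functions \cite{prm,hpr} assumes local convexity outside a closed subset of the domain, whereas our exceptional sets may be dense. Darst \cite{darst} showed that the Cantor function has no derivative, finite or infinite, on a set of dimension $(\log2/\log3)^2$, and Falconer \cite{f04} studied this phenomenon for other devil's staircases. We know of no earlier bound of this kind for arbitrary nonconvex functions in a H\"older class.

\medskip
We work with proper, lower semicontinuous functions that are semiconvex with a modulus $\omega$ on bounded sets. Weakly convex functions have this property with $\omega(t)=t$. The \emph{failure set} of a test consists of the pairs $(x,v)\in\gph\partial\ph$ at which the test is violated. For $\omega(t)=t^\alpha$ with $0<\alpha<1$, we determine the least Hausdorff dimension of the failure set over all nonconvex functions in the class:
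\begin{center}
\begin{tabular}{lc}\toprule
Test & Least dimension in $\R^n\times\R^n$\\\midrule
second subderivative & $n$\\
subgradient graphical derivative & $n-1+\alpha$\\
combined second-order subdifferential & $0$\\\bottomrule
\end{tabular}
\end{center}
Thus three tests that are interchangeable under weak convexity separate as soon as $\alpha<1$. The main result is the lower bound in the second row (Theorem~\ref{main}). Moreau envelopes need not be smooth in this setting. The proof instead combines a mountain pass argument with a study of the level sets of a Lipschitz partial inverse of the shifted subgradient mapping. We also show that the tests of \cite{phat} restricted to points of generalized twice differentiability do not extend to any modulus with $\omega(t)/t\to\infty$.

\medskip
Section~\ref{sec:pre} fixes notation and states the tools that we quote. Section~\ref{sec:low} proves the lower bounds. Section~\ref{sec:ex} contains the examples and the resulting sharp statements, and Section~\ref{sec:con} describes what is left undecided.

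\section{Preliminaries from Variational Analysis and Measure Theory}\label{sec:pre}
Our terminology follows \cite{rw,phat}. Functions $\ph:\R^n\to\R\cup\{\infty\}$ are proper and lower semicontinuous (l.s.c.), $\partial\ph$ is the limiting subdifferential, $\B(x,r)$ is a closed ball, and $\mu$ is Lebesgue measure on $\R^n$. For $(x,v)\in\gph\partial\ph$, let $T$ be the contingent cone to $\gph\partial\ph$ at $(x,v)$. The \emph{subgradient graphical derivative}, the \emph{combined second-order subdifferential} and the \emph{second subderivative} are
\begin{align*}
(D\partial\ph)(x,v)(w)&:=\{z\mid (w,z)\in T\},\\
\breve\partial^2\ph(x,v)(w)&:=\{z\mid \la z,w'\ra-\la w,z'\ra\le0\ \text{ for all }(w',z')\in T\},\\
d^2\ph(x,v)(w)&:=\liminf_{\tau\downarrow0,\ u\to w}\frac{\ph(x+\tau u)-\ph(x)-\tau\la v,u\ra}{\tau^2/2}.
\end{align*}
The failure set $\Wg(\ph)$ consists of all $(x,v)\in\gph\partial\ph$ such that $\la z,w\ra<0$ for some $w$ and some $z\in(D\partial\ph)(x,v)(w)$. We define $\Wc(\ph)$ in the same way with $\breve\partial^2\ph$ in place of $D\partial\ph$. Finally, $\Ws(\ph)$ consists of the pairs in $\gph\partial\ph$ at which $d^2\ph(x,v)$ takes a negative value.

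\medskip
A \emph{gauge} is a continuous nondecreasing function $h:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$, and $\Hm^h$ is the associated Hausdorff measure. We write $\Hm^s$ for $s$-dimensional Hausdorff measure and, given a gauge $\theta$, we write $\Hm^{n-1,\theta}$ for the measure with gauge $t^{n-1}\theta(t)$. Call $\theta$ \emph{regular} if there are $0<\beta\le\beta'<1$ such that $\theta(t)/t^\beta$ is nondecreasing and $\theta(t)/t^{\beta'}$ is nonincreasing. A \emph{modulus} is a concave gauge $\omega$. In particular, $\omega(t)/t$ is nonincreasing.

\medskip
We call $\ph$ \emph{$\omega$-semiconvex} if every bounded convex set $K$ admits $c>0$ such that
\begin{equation}\label{semi}
\ph((1-\lambda)x+\lambda y)\le(1-\lambda)\ph(x)+\lambda\ph(y)+c\lambda(1-\lambda)\|x-y\|\,\omega(\|x-y\|)
\end{equation}
for all $x,y\in K$ and $\lambda\in(0,1)$. Differentiable functions whose gradients have modulus of continuity $O(\omega)$ are $\omega$-semiconvex, and adding a convex function preserves \eqref{semi}.

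An $\omega$-semiconvex function has a convex domain and is locally Lipschitz on $\Omega:=\inter\dom\ph$; see \cite[Theorem~2.1.7]{cs}. Hence the part of $\gph\partial\ph$ over a compact subset of $\Omega$ is compact. If $K\subset\Omega$ is compact and convex and $x\in\inter K$, then
\begin{equation}\label{sub}
v\in\partial\ph(x)\iff\ph(y)\ge\ph(x)+\la v,y-x\ra-c\|y-x\|\,\omega(\|y-x\|)\ \text{ for all }y\in K.
\end{equation}
Indeed, for regular subgradients the inequality follows from \eqref{semi} as $\lambda\downarrow0$, and it passes to limits. The converse is immediate. In particular, $\partial\ph(x)$ is convex.

\medskip
We use the theorems of Rademacher and Kirszbraun, the Lebesgue density theorem, and two facts about a Lipschitz mapping $\Phi:\R^n\to\R^n$ from \cite[3.2.2, 3.2.3]{fed}. First, $\mu(\Phi(Z))\le\int_Z|\det\nabla\Phi|$ for measurable $Z$. Second, the set where $\nabla\Phi$ exists and is invertible is a countable union of Borel sets on which $\Phi$ is bi-Lipschitz. We also need Browder's theorem \cite{br}; see also \cite{ss}.

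\begin{Proposition}[\bf continua of fixed points]\label{browder}
Let $V\subset\R^n$ be a closed ball and $f:[a,b]\times V\to V$ be continuous. Then $\{(s,u)\mid f(s,u)=u\}$ has a connected component whose projection to the first factor is $[a,b]$.
\end{Proposition}

\section{Lower Bounds for the Failure Sets}\label{sec:low}
The main theorem rests on four lemmas. Throughout this section, $\ph$ is $\omega$-semiconvex and not convex.

\medskip
We may assume that $\Omega\ne\emptyset$. Indeed, after a rigid motion the affine hull of $\dom\ph$ is $\R^m\times\{0\}$. The function $\widetilde\ph(x',x''):=\ph(x',0)$ is $\omega$-semiconvex and nonconvex, and its domain has interior points. The linear isometry $(x',x'',v',v'')\mapsto(x',v'',v',x'')$ maps $\gph\partial\ph$ onto $\gph\partial\widetilde\ph$ and preserves the form $\la x,v\ra$. It therefore maps $\Wg(\ph)$ onto $\Wg(\widetilde\ph)$. It also maps $\Ws(\ph)$ onto $\Ws(\widetilde\ph)$, since membership in either set means that $(x',v')\in\Ws(\ph(\cdot,0))$.

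Moreover, $\ph$ is not convex on $\Omega$. For $x\in\dom\ph$ and $x_0\in\Omega$, lower semicontinuity and \eqref{semi} give $\ph(x+t(x_0-x))\to\ph(x)$ as $t\downarrow0$, so convexity on $\Omega$ would extend to $\dom\ph$.

\medskip
The first lemma adapts Courant's finite-dimensional mountain pass argument \cite{cou}.

\begin{Lemma}[\bf nonminimizing stationary points]\label{pass}
There are a compact convex set $K\subset\Omega$, a symmetric positive definite matrix $A$ and a nonempty open set $O\subset\R^n$ with the following property. Put
$$\psi(x):=\ph(x)+\tfrac12\la Ax,x\ra,\qquad\psi_q(x):=\psi(x)-\la q,x\ra.$$
Then for every $q\in O$ there is $x\in\inter K$ such that $q\in\partial\psi(x)$ and $x$ is not a local minimizer of $\psi_q$.
\end{Lemma}
\begin{proof}
Choose Euclidean coordinates $x=(s,u)\in\R\times\R^{n-1}$ and numbers $a<s_0<b$ such that $[a,b]\times\{0\}\subset\Omega$ and $\ph(s_0,0)$ lies strictly above the chord over $[a,b]$. There are $\eps,\eta>0$ and an open ball $O$ such that the functions $f_q(s,u):=\ph(s,u)+\frac\eps2s^2-\la q,(s,u)\ra$ satisfy
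$$f_q(s_0,0)>\max\{f_q(a,0),f_q(b,0)\}+2\eta\quad\text{for all }q\in O.$$
Take $\sigma>0$ with $K:=[a,b]\times\{\|u\|\le\sigma\}\subset\Omega$, and let $\kappa$ be a common Lipschitz constant of these functions on $K$. Fix $M>\max\{\kappa/\sigma,2\kappa^2/\eta\}$ and put $A:={\rm diag}(\eps,M,\dots,M)$, so that $\psi_q=f_q+\frac M2\|u\|^2$.

Fix $q\in O$. Let $\gamma$ be the infimum of the levels $t$ for which $(a,0)$ and $(b,0)$ lie in one component of $K\cap\{\psi_q\le t\}$. Such a component meets $\{s=s_0\}$, where $\psi_q\ge f_q(s_0,0)-\kappa^2/(2M)$. Hence
\begin{equation}\label{level}
\gamma>\max\{\psi_q(a,0),\psi_q(b,0)\}+\eta.
\end{equation}
A decreasing intersection of continua is connected, so $(a,0)$ and $(b,0)$ lie in one component of $S:=K\cap\{\psi_q\le\gamma\}$.

Let $U$ be the component of $K\cap\{\psi_q<\gamma\}$ that contains $(a,0)$. It is open in $K$ and path connected, and $\psi_q=\gamma$ on $\overline U\setminus U$. The definition of $\gamma$ gives $(b,0)\notin U$, and so $(b,0)\notin\overline U$. Consequently $\overline U$ is not open in $S$, and some $x\in\overline U$ is a limit of points of $S\setminus\overline U$. Then $x\notin U$, so $\psi_q(x)=\gamma$ and $x$ is not a local minimizer. We claim that
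\begin{equation}\label{stat}
\psi_q(y)\ge\gamma-c\|y-x\|\,\omega(\|y-x\|)\quad\text{for all }y\in K.
\end{equation}
If this fails for some $y$, then \eqref{semi} gives $\psi_q<\gamma$ on the segment $(x',y]$ for every $x'\in S$ close to $x$. Taking $x'\in U$ shows that $y\in U$. Then every $x'\in S$ close to $x$ belongs to $\overline U$, a contradiction.

Write $x=(s,u)$ and apply \eqref{stat} to $y=(s,(1-t)u)$ with $t\downarrow0$. This gives $\|u\|\le\kappa/M<\sigma$. It follows that $\gamma\le\psi_q(s,0)+3\kappa^2/(2M)<\psi_q(s,0)+\eta$, so $s\ne a,b$ by \eqref{level}. Thus $x\in\inter K$, and \eqref{stat} says that $q\in\partial\psi(x)$.
\end{proof}

Fix $K,A,O,\psi$ as in Lemma~\ref{pass}, and let $c$ be the constant in \eqref{semi} for $K$. Put
$$\Sigma:=\{v+Ax\mid(x,v)\in\Wg(\ph)\},\qquad L:=2/\lambda_{\min}(A).$$
Since $\partial\psi(x)=\partial\ph(x)+Ax$, every $(x,q)\in\gph\partial\psi$ with $q\notin\Sigma$ satisfies
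\begin{equation}\label{pos}
\la z,w\ra\ge\la Aw,w\ra\quad\text{whenever }z\in(D\partial\psi)(x,q)(w).
\end{equation}
For each ball $V=\B(\xi,2\delta)\subset\inter K$ with rational $\xi$ and $\delta>0$, let $G_V$ be the set of all $(x,q)\in\gph\partial\psi$ such that $\|x-\xi\|\le\delta$ and
\begin{gather}
\|y-x\|\le L\|p-q\|\quad\text{for all }(y,p)\in\gph\partial\psi\text{ with }y\in V,\label{calm}\\
\min_{\|y-x\|=\rho}\psi_q(y)\le\psi_q(x)\quad\text{for all }\rho\in(0,\delta].\label{nomin}
\end{gather}
These conditions are closed. Hence $G_V$ is compact, and so is its projection $Q_V$ to the second factor.

\begin{Lemma}[\bf countable decomposition]\label{cover}
We have $O\setminus\Sigma\subset\bigcup_VQ_V$.
\end{Lemma}
\begin{proof}
Let $q\in O\setminus\Sigma$ and take $x$ from Lemma~\ref{pass}. Suppose that there are $(y_k,p_k)\in\gph\partial\psi$ with $y_k\to x$ and $\|y_k-x\|>L\|p_k-q\|$. Normalizing and passing to a subsequence gives a tangent vector $(w,z)$ with $\|w\|=1$ and $\|z\|\le1/L$, contrary to \eqref{pos}. So \eqref{calm} holds for some $V$ with $\|x-\xi\|\le\delta$.

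If \eqref{nomin} failed for some $\rho$, then $\psi_q$ would attain its minimum over $\B(x,\rho)$ at an interior point $y$. Then $q\in\partial\psi(y)$, and $y=x$ by \eqref{calm}. This is impossible, because $x$ is not a local minimizer.
\end{proof}

We next show that each $Q_V$ has a large complement. Call a gauge $\theta$ \emph{admissible} for $\omega$ in either of the following cases:
\begin{itemize}
\item[\bf(a)] $\theta=\omega$, and $\omega(t)/t\to\infty$ as $t\downarrow0$.
\item[\bf(b)] $\theta$ is regular, and $\displaystyle\int_0^1\frac{\theta(t)}{t\,\omega(t)}\,dt=\infty$.
\end{itemize}
In both cases $\theta(t)/t$ is nonincreasing and tends to $\infty$ as $t\downarrow0$. Fix an admissible $\theta$. A \emph{perforated ball} is a set $Z=\B\setminus\bigcup_iB_i$ with $\mu(Z)>0$, where $\B$ is a closed ball and the $B_i$ are at most countably many open balls whose radii satisfy $\sum_ir_i^{n-1}\theta(r_i)<\infty$. For such radii,
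\begin{equation}\label{sparse}
\liminf_{t\downarrow0}\Theta(t)=0,\qquad\text{where }\ \Theta(t):=\omega(t)\sum_ir_i^{n-1}\min\{1,r_i/t\}.
\end{equation}
In case {\bf(a)} this follows by dominated convergence, since $\omega(t)\min\{1,r/t\}\le\omega(r)$. In case {\bf(b)}, regularity gives
$$\int_0^\infty\theta(t)\min\{1,r/t\}\,\frac{dt}t\le\Big(\frac1\beta+\frac1{1-\beta'}\Big)\theta(r).$$
Hence $\int_0^1\Theta(t)\frac{\theta(t)}{t\,\omega(t)}\,dt<\infty$, which implies \eqref{sparse}.

\medskip
The next lemma is the quantitative core of the proof, and it does not involve $\ph$. If a mapping is differentiable at $q$, a step of length about $\omega(t)$ in the kernel of its derivative changes its value by $o(\omega(t))$. The lemma improves this to $o(t)$ for suitable steps.

\begin{Lemma}[\bf almost constant directions]\label{flat}
Let $Z$ be a perforated ball, $Q$ a compact set with $\mu(Z\setminus Q)=0$, and $X:\R^n\to\R^n$ a Lipschitz mapping. Then there is a set of positive measure of points $q\in Q$ at which $X$ is differentiable and the following holds for some $C=C(q)$. For every $\eps>0$ there is $t\in(0,\eps)$ such that each unit vector $w\in\ker\nabla X(q)$ admits $p\in Q$ with
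\begin{equation}\label{step}
\la p-q,w\ra\ge2c\,\omega(t),\qquad\|p-q\|\le C\omega(t),\qquad\|X(p)-X(q)\|\le\eps t.
\end{equation}
\end{Lemma}
\begin{proof}
Write $Z=\B\setminus\bigcup_iB_i$, and let $k$ be the essential maximum of the rank of $\nabla X$ on $Z$. If $k=n$, the assertion holds vacuously at the points of rank $n$, so assume $k<n$. After permuting the variables and the components of $X$, the mapping
$$\Phi(p):=(X_1(p),\dots,X_k(p),p_{k+1},\dots,p_n)$$
has an invertible derivative on a subset of $Z$ of positive measure on which $\nabla X$ has rank $k$. Inside this subset choose a compact set $Y\subset Q\cap\inter\B$ of positive measure such that $\Phi|_Y$ is bi-Lipschitz and every point of $Y$ is a density point of $Z$. For $j>k$, let $\Phi^j:\R^n\to\R^{n-1}$ be $\Phi$ with its $j$th component deleted, and put
$$\Lambda_j(q):=\{p\mid\Phi^j(p)=\Phi^j(q)\},\qquad R=R(t):=3nc\,\omega(t).$$

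\noindent{\bf Step 1.} \emph{For almost every $q\in Y$, all $j>k$ and all $l\le n$, the sets
\begin{equation}\label{null}
X_l(\Lambda_j(q)\cap Z)\quad\text{and}\quad\{p_j\mid p\in\Lambda_j(q)\cap(Z\setminus Q)\}
\end{equation}
are null in $\R$.}

The Jacobian matrix of $(\Phi^j,X_l)$ contains $k+1$ rows of $\nabla X$, so it is singular almost everywhere on $Z$. Hence $(\Phi^j,X_l)(Z)$ is null. The set $\Phi(Z\setminus Q)$ is null as well. By Fubini's theorem, the sets \eqref{null} are null unless $\Phi^j(q)$ belongs to a fixed null subset of $\R^{n-1}$. The exceptional points $q\in Y$ form a null set, because $(\Phi|_Y)^{-1}$ is Lipschitz.

\medskip\noindent{\bf Step 2.} Let $I(q,t)$ be the set of indices $i$ such that $r_i\le R$ and, for some $j>k$, the ball $\overline{B_i}$ contains a point $p\in\Lambda_j(q)$ with $|p_j-q_j|\le R$. \emph{For almost every $q\in Y$ there is a sequence $t\downarrow0$ along which}
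\begin{equation}\label{holes}
\sum_{i\in I(q,t)}r_i=o(t).
\end{equation}

For fixed $i$ and $t$, the set $\{q\in Y\mid i\in I(q,t)\}$ is compact. Its image under $\Phi$ lies in at most $n$ boxes, each having $n-1$ sides of length $O(r_i)$ and one side of length at most $4R$. So its measure is at most $C_1r_i^{n-1}\omega(t)$, with $C_1$ independent of $i$ and $t$. Therefore
$$g_t(q):=\sum_{i\in I(q,t)}\min\{1,r_i/t\}\quad\text{satisfies}\quad\int_Yg_t\,d\mu\le C_1\Theta(t).$$
Apply Fatou's lemma along a sequence on which $\Theta(t)\to0$. For almost every $q\in Y$, we get $g_t(q)\to0$ along a subsequence. When $g_t(q)<1$, the sum in \eqref{holes} equals $t\,g_t(q)$. This proves \eqref{holes}.

\medskip\noindent{\bf Step 3.} Fix $q\in Y$ as in Steps 1 and 2, and let $t\downarrow0$ along the sequence in \eqref{holes}. Put $H:=\nabla\Phi(q)$ and $b_j:=H^{-1}e_j$ for $j>k$, where $e_j$ is the $j$th coordinate vector. Write
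$$\Phi(q+u)=\Phi(q)+H(u+\eta(u)),$$
where $\eta$ is continuous and $\eta(u)=o(\|u\|)$. Let $C_2:=1+\max_j\|b_j\|$.

For small $t$, the mapping $(s,u)\mapsto sb_j-\eta(u)$ sends $[-R,R]\times\B(0,C_2R)$ into $\B(0,C_2R)$. Its fixed points are the solutions of $\Phi(q+u)=\Phi(q)+se_j$. They satisfy $u_j=s$, and for $s=0$ the only one is $u=0$. Proposition~\ref{browder} thus gives a connected set $\Gamma_j\subset\Lambda_j(q)\cap\B(q,C_2R)$ such that
\begin{equation}\label{curve}
q\in\Gamma_j,\qquad\{p_j-q_j\mid p\in\Gamma_j\}=[-R,R],\qquad\sup_{p\in\Gamma_j}\|p-q-(p_j-q_j)b_j\|=o(R).
\end{equation}
Since $q$ is a density point of $Z$, for small $t$ no ball $B_i$ with $r_i>R$ meets $\B(q,C_2R)$. Also $\B(q,C_2R)\subset\B$. Hence
$$\Gamma_j\subset Z\cup\bigcup_{i\in I(q,t)}B_i.$$
By \eqref{null} and \eqref{holes}, each set $X_l(\Gamma_j)$ has measure $o(t)$. It is an interval containing $X_l(q)$, so
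$$\sup_{p\in\Gamma_j}\|X(p)-X(q)\|=o(t).$$
For the same reasons, $\{p_j\mid p\in\Gamma_j\setminus Q\}$ has measure $o(t)$, which is $o(R)$ because $t=O(\omega(t))$. By \eqref{curve}, the set $\Gamma_j\cap Q$ therefore contains points of the forms $q+Rb_j+o(R)$ and $q-Rb_j+o(R)$.

Finally, a unit vector $w\in\ker\nabla X(q)$ satisfies $Hw=\sum_{j>k}w_je_j$, that is, $w=\sum_{j>k}w_jb_j$. Hence $|\la b_j,w\ra|\ge1/n$ for some $j$. One of the points $p$ just found then satisfies $\la p-q,w\ra\ge R/n-o(R)$, uniformly in $w$. This gives \eqref{step} with $C:=3ncC_2$ for all small $t$ in the sequence.
\end{proof}

Semiconvexity turns the points in \eqref{step} into growth of $\psi_q$, which is incompatible with \eqref{nomin}.

\begin{Lemma}[\bf the sets $Q_V$ contain no perforated ball]\label{nocheese}
If $\mu(\Sigma)=0$, then $\mu(Z\setminus Q_V)>0$ for every $V$ and every perforated ball $Z$.
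\end{Lemma}
\begin{proof}
Suppose that $\mu(Z\setminus Q)=0$ for $Q:=Q_V$. By \eqref{calm}, we have $G_V=\{(X(p),p)\mid p\in Q\}$ for an $L$-Lipschitz mapping $X$. Extend $X$ to $\R^n$ with the same constant. Choose a density point $q\notin\Sigma$ of $Q$ that has the property in Lemma~\ref{flat}. Put $x:=X(q)$, $J:=\nabla X(q)$ and $N:=\ker J$, and let $P$ be the orthogonal projection onto $N^\perp$.

Since $q$ is a density point, $\dist(p,Q)=o(\|p-q\|)$. Let $(y,p)\in\gph\partial\psi$ with $y\in V$. Applying \eqref{calm} at a point of $Q$ nearest to $p$ gives $\|y-X(p)\|\le2L\dist(p,Q)$. For such pairs we conclude that
\begin{equation}\label{lin}
y-x=J(p-q)+o(\|p-q\|)\quad\text{as }p\to q.
\end{equation}
For every $z\in\R^n$, the set $Q$ contains points $q+sz+o(s)$ as $s\downarrow0$, so $(Jz,z)$ is tangent to $\gph\partial\psi$ at $(x,q)$. By \eqref{pos}, the matrix $J+J^*$ is positive semidefinite. If $Jz=0$, then $\la(J+J^*)z,z\ra=0$, hence $(J+J^*)z=0$ and $J^*z=0$. Thus $\ker J^*=N$, and the range of $J$ is $N^\perp$.

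\medskip\noindent{\bf Claim 1.} \emph{There is $\rho\in(0,\delta)$ such that the conditions $\|y-x\|\le\rho$, $\tau\ge0$ and $q-\tau P(y-x)\in\partial\psi(y)$ imply $y=x$.}

Otherwise there are $y_k\to x$ with $y_k\ne x$, and $\tau_k\ge0$, such that $p_k:=q-\tau_kP(y_k-x)\in\partial\psi(y_k)$. By \eqref{calm}, $p_k\ne q$. Along a subsequence, $p_k\to\bar p\in\partial\psi(x)$, and $z_k:=(p_k-q)/\|p_k-q\|$ tends to a unit vector $z\in N^\perp$.

If $\bar p\ne q$, then $q+sz\in\partial\psi(x)$ for small $s>0$ by the convexity of $\partial\psi(x)$, and \eqref{lin} gives $Jz=0$. If $\bar p=q$, then \eqref{lin} gives
$$-\frac{z_k}{\tau_k}=\frac{P(y_k-x)}{\|p_k-q\|}\to PJz=Jz.$$
So $Jz$ is a nonpositive multiple of $z$, and $\la Jz,z\ra\ge0$ again forces $Jz=0$. In both cases $z\in N\cap N^\perp$, a contradiction.

\medskip\noindent{\bf Claim 2.} \emph{There is $t\in(0,\rho)$ such that $\psi_q(x+tw)>\psi_q(x)$ for all unit vectors $w\in N$.}

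Let $0<\eps<\min\{1,\rho\}$, and take $t$ and $p$ as in \eqref{step}. Put $x':=X(p)$ and $y:=x+tw$, so that $p\in\partial\psi(x')$. Apply \eqref{sub} to $\psi$, first at $(x',p)$ with test point $y$ and then at $(x,q)$ with test point $x'$. Adding the two inequalities, we obtain
\begin{align*}
\psi_q(y)-\psi_q(x)&\ge\la p-q,y-x'\ra-c\|y-x'\|\,\omega(\|y-x'\|)-c\|x'-x\|\,\omega(\|x'-x\|)\\
&\ge t\,\omega(t)\big(2c-C\eps-c(1+\eps)^2-c\eps\big).
\end{align*}
This is positive if $\eps$ is small, which proves the claim.

\medskip
By Claim 2 and compactness, there is $\sigma>0$ such that $\psi_q(y)>\psi_q(x)$ whenever $\|y-x\|=t$ and $\|P(y-x)\|\le2\sigma$. Consider the $\mathcal C^1$ function
$$\chi(y):=M\big(\max\{\|P(y-x)\|-\sigma,0\}\big)^2.$$
For large $M$ we have $\psi_q+\chi>\psi_q(x)$ on the whole sphere $\|y-x\|=t$. Every minimizer $y$ of $\psi_q+\chi$ over $\B(x,t)$ is therefore interior, and so $q-\nabla\chi(y)\in\partial\psi(y)$. Since $\nabla\chi(y)$ is a nonnegative multiple of $P(y-x)$, Claim 1 gives $y=x$. As $\chi$ vanishes near $x$, the point $x$ is a strict local minimizer of $\psi_q$. This contradicts \eqref{nomin}.
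\end{proof}

We can now prove the main theorem. The nested construction in its proof is in the spirit of Falconer's sets with large intersections \cite{f94}.

\begin{Theorem}[\bf lower bound for subgradient graphical derivatives]\label{main}
Let $\omega$ be a modulus, and let $\ph:\R^n\to\R\cup\{\infty\}$ be proper, l.s.c., $\omega$-semiconvex and not convex. If $\theta$ satisfies {\bf(a)} or {\bf(b)}, then $\Wg(\ph)$ does not have $\sigma$-finite $\Hm^{n-1,\theta}$ measure. In particular, if $\omega(t)=t^\alpha$ with $0<\alpha<1$, then $\Wg(\ph)$ does not have $\sigma$-finite $\Hm^{n-1+\alpha}$ measure.
\end{Theorem}
\begin{proof}
Suppose the contrary. The gauge $t^{n-1}\theta(t)$ is doubling, and $\Sigma$ is a linear image of $\Wg(\ph)$. So $\Sigma=\bigcup_{m\ge1}\Sigma_m$ with $\Hm^{n-1,\theta}(\Sigma_m)<\infty$. Each $\Sigma_m$ can be covered by open balls of arbitrarily small radii $r_i$ while $\sum_ir_i^{n-1}\theta(r_i)$ stays bounded. Since $\theta(t)/t\to\infty$, the total volume of such a cover can be made arbitrarily small. In particular, $\mu(\Sigma)=0$.

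Enumerate the sets $Q_V$ as $Q_1,Q_2,\dots$, and let $Z_0$ be a closed ball in $O$. Suppose that a perforated ball $Z_{m-1}=\B\setminus\bigcup_iB_i$ has been constructed. By Lemma~\ref{nocheese} and the compactness of $Q_m$, there is a closed ball $\B'\subset\B\setminus Q_m$ with $\mu(\B'\cap Z_{m-1})>0$. Remove from $\B'\cap Z_{m-1}$ a cover of $\Sigma_m$ as above, of total volume less than $\mu(\B'\cap Z_{m-1})$. The result is a perforated ball
$$Z_m\subset Z_{m-1}\setminus(Q_m\cup\Sigma_m).$$
The nonempty compact sets $Z_m$ have a common point. It belongs to $O\setminus\Sigma$ and to none of the sets $Q_V$, contrary to Lemma~\ref{cover}.
\end{proof}

\begin{Corollary}[\bf convexity of semiconvex functions]\label{crit}
Let $\ph$ be proper, l.s.c.\ and $\omega$-semiconvex, where $\omega(t)/t\to\infty$ as $t\downarrow0$. The following are equivalent:
\begin{itemize}
\item[\bf(i)] $\ph$ is convex.
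\item[\bf(ii)] $(D\partial\ph)(x,v)$ is positive semidefinite at every $(x,v)\in\gph\partial\ph$.
\item[\bf(iii)] $(D\partial\ph)(x,v)$ is positive semidefinite outside a subset of $\gph\partial\ph$ of $\sigma$-finite $\Hm^{n-1,\omega}$ measure.
\end{itemize}
\end{Corollary}
\begin{proof}
Monotonicity of $\partial\ph$ gives [{\bf(i)}$\Longrightarrow${\bf(ii)}], and [{\bf(ii)}$\Longrightarrow${\bf(iii)}] is trivial. Theorem~\ref{main} gives [{\bf(iii)}$\Longrightarrow${\bf(i)}].
\end{proof}

\begin{Remark}[\bf classes covered]\rm
Any modulus can be enlarged to $\omega(t)+\sqrt t$, so Corollary~\ref{crit} applies to every semiconvex function. This includes the lower-$\mathcal C^2$ functions on $\R^n$, an extension proposed in \cite[Remark~3.13]{phat}. It also includes the composite functions $g+h\circ F$ of \cite[Example~4.2]{phat} when the inner mapping $F$ is only $\mathcal C^1$. For these, take $\omega=\sum_k2^{-k}\min\{\omega_k,1\}$, where $\omega_k$ is a concave modulus of continuity of $\nabla F$ on $\B(0,k)$.
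\end{Remark}

For second subderivatives, Lemma~\ref{pass} alone gives a larger bound.

\begin{Proposition}[\bf lower bound for second subderivatives]\label{subder}
If $\ph$ is proper, l.s.c., $\omega$-semiconvex and not convex, then $\Hm^n(\Ws(\ph))>0$.
\end{Proposition}
\begin{proof}
Let $q\in O$ and take $x$ from Lemma~\ref{pass}. There are $y_k\to x$ such that $\psi_q(y_k)<\psi_q(x)$ and $(y_k-x)/\|y_k-x\|$ tends to some $w$. Hence $d^2\ph(x,q-Ax)(w)\le-\la Aw,w\ra<0$. The image of $\Ws(\ph)$ under $(x,v)\mapsto v+Ax$ thus contains $O$.
\end{proof}

\section{Examples and Discussion of Sharpness}\label{sec:ex}
In both examples below, $\omega$ is an arbitrary modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. The first example shows that Theorem~\ref{main} is sharp. Its covering argument is a variant of Darst's \cite{darst}.

\begin{Example}[\bf an extremal concave function]\label{cantor}
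There is a concave, nonaffine $\mathcal C^1$ function $\ph:\R^n\to\R$ whose gradient has modulus of continuity $O(\omega)$ and which has the following properties:
\begin{itemize}
\item[\bf(i)] $\Hm^{n-1,\theta}(\Wg(\ph))=0$ for every regular gauge $\theta$ with $\int_0^1\frac{\theta(t)}{t\,\omega(t)}\,dt<\infty$.
\item[\bf(ii)] $\ph$ is affine near every $x$ at which $d^2\ph(x,\nabla\ph(x))$ does not take the value $-\infty$.
\end{itemize}
\end{Example}
\begin{proof}
Normalize $\omega(1)=1$, put $\ell_0:=1$, and define $\ell_k$ by $\omega(\ell_k)=2^{-k}$ for $k\ge1$. Since $\omega$ is concave and not linear near $0$, we have $\ell_{k+1}<\ell_k/2$. Also $2^k\ell_k=\ell_k/\omega(\ell_k)\to0$. Starting from $[0,1]$, replace each interval of generation $k$ by its two end subintervals of length $\ell_{k+1}$. Let $\mathcal K$ be the resulting Cantor set, and let $g$ be the distribution function of the probability measure that gives mass $2^{-k}$ to each interval of generation $k$.

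If $\ell_{k+1}\le|s-s'|<\ell_k$, the segment between $s$ and $s'$ meets at most two intervals of generation $k$. It follows that $|g(s)-g(s')|\le4\omega(|s-s'|)$ for all $s,s'$. Put
$$\ph(x):=-\int_0^{x_1}g(s)\,ds.$$
This function is concave and nonaffine, and it is locally affine outside $\mathcal K\times\R^{n-1}$.

To prove {\bf(i)}, let $(x,\nabla\ph(x))\in\Wg(\ph)$ and $s:=x_1$. Then $s\in\mathcal K$, and some tangent vector $(w,z)$ has $w_1z_1<0$. In particular $w_1\neq0$, so there are $m\in\mathbb N$ and points $s'\to s$, $s'\ne s$, with $|g(s')-g(s)|\le m|s'-s|$. The endpoints of the construction intervals contribute countably many $(n-1)$-dimensional planes, which are $\Hm^{n-1,\theta}$-null. So assume that $s$ is not an endpoint.

Let $I$ be the smallest construction interval that contains both $s$ and $s'$. Its generation $k$ tends to $\infty$ as $s'\to s$. The segment between $s$ and $s'$ meets the middle gap of $I$, on which $g$ has a constant value $d_I$. Thus, for infinitely many $k$, some interval $I$ of generation $k$ satisfies
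\begin{equation}\label{approx}
s\in I,\qquad|g(s)-d_I|\le m\ell_k.
\end{equation}
Fix $m$ and restrict $x$ to a bounded set. For each $k$, the points of $\gph\nabla\ph$ that satisfy \eqref{approx} can be covered by $O(2^k\ell_k^{1-n})$ sets of diameter at most $\ell_k$. It remains to check that $\sum_k2^k\theta(\ell_k)<\infty$. This follows from the convergence of the integral, since $\theta/\omega\ge2^{k-1}\theta(\ell_k)$ on the disjoint intervals $(\ell_k/2,\ell_k)$.

To prove {\bf(ii)}, let $s=x_1\in\mathcal K$. For each $k$, one choice of sign gives $|g(s\pm\ell_k)-g(s)|\ge2^{-k-1}$. With $\tau=2\ell_k$, the second-order difference quotient in the corresponding direction $\pm e_1$ equals
$$-\frac2{\tau^2}\int_0^\tau|g(s\pm r)-g(s)|\,dr\le-\frac1{4\cdot2^k\ell_k}\to-\infty.$$
So $d^2\ph(x,\nabla\ph(x))$ equals $-\infty$ at $e_1$ or at $-e_1$.
\end{proof}

\begin{Remark}[\bf the restricted tests do not extend]\rm
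By {\bf(ii)}, the function in Example~\ref{cantor} is locally affine wherever it is generalized twice differentiable or properly twice epi-differentiable. It therefore satisfies condition (iv) of Theorem~3.4, condition (iv) of Corollary~3.8, and conditions (iv) and (vii) of Theorem~3.10 in \cite{phat}, although it is not convex. In those characterizations, weak convexity cannot be replaced by $\omega$-semiconvexity for any modulus with $\omega(t)/t\to\infty$.
\end{Remark}

\begin{Corollary}[\bf exact integral criterion]\label{exact}
Let $\omega$ be any modulus and $\theta$ a regular gauge. The following are equivalent:
\begin{itemize}
\item[\bf(i)] $\displaystyle\int_0^1\frac{\theta(t)}{t\,\omega(t)}\,dt=\infty$.
\item[\bf(ii)] Every proper, l.s.c., $\omega$-semiconvex function $\ph$ on $\R^n$ with $\Hm^{n-1,\theta}(\Wg(\ph))=0$ is convex.
\end{itemize}
\end{Corollary}
\begin{proof}
Theorem~\ref{main} gives [{\bf(i)}$\Longrightarrow${\bf(ii)}]. Suppose that the integral converges. Since $\theta(t)\ge\theta(1)t$ on $(0,1]$, the monotone function $\omega(t)/t$ must be unbounded near $0$. Then Example~\ref{cantor} shows that {\bf(ii)} fails.
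\end{proof}

The combined second-order subdifferential is obtained from the graphical derivative by polarity. Nevertheless, its failure set obeys no lower bound in terms of any gauge. The next example is a lacunary sawtooth series of Takagi type.

\begin{Example}[\bf combined second-order subdifferentials]\label{saw}
For every gauge $h$ there are a nonconvex $\mathcal C^1$ function $\ph:\R^n\to\R$ with $\|\nabla\ph(x)-\nabla\ph(y)\|\le\omega(\|x-y\|)$ and a set $E\subset\R^n$ such that
$$\Hm^h(\{(x,\nabla\ph(x))\mid x\in E\})=0,\qquad\breve\partial^2\ph(x,\nabla\ph(x))(w)=\emptyset\ \text{ for all }x\notin E,\ w\ne0.$$
In particular, $\Hm^h(\Wc(\ph))=0$.
\end{Example}
\begin{proof}
By compactness of the unit sphere, there are finitely many orthonormal bases such that each $w\ne0$ has only nonzero coordinates in at least one of them. List these bases periodically as $\mathcal B_1,\mathcal B_2,\dots$. Put $\delta_0:=1$, and choose successively $r_k>0$ and $\delta_k\in(0,r_k)$ so that
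$$\sqrt n\,k!\,r_k\le2^{-k}\min\{\omega(r_k),\delta_{k-1}\},\qquad h(d_k+\omega(d_k))\le2^{-k}r_k^n,\quad\text{where }d_k:=2\sqrt n\,\delta_k.$$
With $\zeta(s):=\dist(s,2\mathbb Z)-\frac12$, define
$$F_k(x):=k!\,r_k\sum_{b\in\mathcal B_k}\zeta\big(\la b,x\ra/r_k\big)\,b,\qquad F:=\sum_{k\ge1}F_k.$$
Since $\zeta$ has mean zero, $F_k$ is the gradient of a function bounded by $n\,k!\,r_k^2$. So $F=\nabla\ph$ for a bounded $\mathcal C^1$ function $\ph$. Moreover,
$$\|F_k(x)-F_k(y)\|\le k!\min\{\|x-y\|,\sqrt n\,r_k\}\le2^{-k}\omega(\|x-y\|).$$
This gives the required modulus of continuity. It also shows that $\sum_{i>k}F_i$ has oscillation at most $\delta_k$. The oscillation of $F_1$ is at least $r_1>\delta_1$, so $\ph$ is not constant. Being bounded, it is not convex.

Let $E_k$ be the set of all $x$ with $\dist(\la b,x\ra,r_k\mathbb Z)\le\delta_k$ for every $b\in\mathcal B_k$, and put $E:=\limsup_kE_k$. Within a bounded region, $E_k$ is covered by $O(r_k^{-n})$ cubes of diameter $d_k$. The graph of $F$ over each cube has diameter at most $d_k+\omega(d_k)$. By the choice of $\delta_k$, the graph over $E$ is $\Hm^h$-null.

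Now let $x\notin E$ and $w\ne0$. Choose one of the bases, say $\mathcal B$, in which $w$ has no zero coordinate. There is $b\in\mathcal B$ such that $\mathcal B_k=\mathcal B$ and $\dist(\la b,x\ra,r_k\mathbb Z)>\delta_k$ for infinitely many $k$. For these $k$ and suitable $\nu_k\in\{-1,1\}$,
$$\|F(x\pm\delta_kb)-F(x)\mp\nu_k\,k!\,\delta_kb\|\le\delta_k\Big(1+\sum_{i<k}i!\Big)=o(k!\,\delta_k).$$
Dividing by $k!\,\delta_k$, which tends to $0$, shows that both $(0,b)$ and $(0,-b)$ are tangent to $\gph F$ at $(x,F(x))$. Any $z\in\breve\partial^2\ph(x,F(x))(w)$ would then force $\la w,b\ra=0$, which is false.
\end{proof}

\begin{Corollary}[\bf the three least dimensions]\label{dims}
Let $0<\alpha<1$. Among the proper, l.s.c., nonconvex, $t^\alpha$-semiconvex functions on $\R^n$, the least Hausdorff dimensions of $\Ws$, $\Wg$ and $\Wc$ are $n$, $n-1+\alpha$ and $0$, respectively. Each value is attained by a function with locally $\alpha$-H\"older gradient.
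\end{Corollary}
\begin{proof}
For $\Ws$, use Proposition~\ref{subder} and the function $-\|x\|^2$. For $\Wg$, use Theorem~\ref{main} and Example~\ref{cantor} with $\theta(t)=t^\beta$ for all $\beta\in(\alpha,1)$. For $\Wc$, use Example~\ref{saw} with $h(t)=1/\log(1/t)$ near $0$.
\end{proof}

\begin{Remark}[\bf failure sets in the domain]\label{domain}\rm
Let $\ph$ be nonconvex with locally $\alpha$-H\"older gradient, $0<\alpha<1$. The mapping $x\mapsto(x,\nabla\ph(x))$ is locally $\alpha$-H\"older. By Theorem~\ref{main}, the projection of $\Wg(\ph)$ to the domain therefore has dimension at least $\alpha(n-1+\alpha)$.

In Example~\ref{cantor} with $\omega(t)=t^\alpha$, condition \eqref{approx} places $s$ within $O(\ell_k^{1/\alpha})=O(2^{-k/\alpha^2})$ of one of $2^{k+1}$ gap endpoints. So the projection has dimension at most $n-1+\alpha^2$ there.

The two bounds agree when $n=1$. Thus every $\alpha$-H\"older function on $\R$ that is not nondecreasing has a finite negative derived number on a set of dimension at least $\alpha^2$. The exponent that Darst found for the Cantor function is the least possible in the whole H\"older class.
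\end{Remark}

\section{Conclusion}\label{sec:con}
For semiconvex functions with modulus $t^\alpha$, $0<\alpha<1$, the graphical derivative test of \cite{phat} remains valid even when a subset of the subgradient graph of $\sigma$-finite $(n-1+\alpha)$-dimensional measure is left untested. This dimension cannot be increased. The corresponding least dimensions for second subderivatives and combined second-order subdifferentials are $n$ and $0$, and the tests restricted to points of generalized twice differentiability are no longer sufficient.

These sharp results measure failure sets in the subgradient graph. For the projection of $\Wg$ to the domain of a $\mathcal C^{1,\alpha}$ function, we have determined the least dimension only when $n=1$. For $n\ge2$, Remark~\ref{domain} places it between $\alpha(n-1+\alpha)$ and $n-1+\alpha^2$.

\end{document}
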